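# A short proof of admissibility for a nonparametric Bayesian estimator of a response function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that independent binary responses are observed at fixed design points, and that their success probability is constant on each block of an unknown partition of these points. Brown and Meeden (2012) estimated the response function by averaging block proportions over partitions. They used a stepwise Bayes argument to show that, at any finite set of points, this estimator is admissible under the sum of squared errors. We give a short proof that needs no stages and no case analysis of the samples. The estimator is a limit of posterior means under Beta priors, and on a finite sample space every such limit is admissible.

*AMS subject classifications:* Primary 62C15, 62C10; secondary 62G05.

*Keywords and phrases:* admissibility, binary regression, limit of Bayes estimators, stepwise Bayes.

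**Contents**

1. Introduction
2. Notation and a description of the estimator
3. Admissibility of limits and the binomial problem
4. Admissibility for the response function problem
5. Some examples
6. Final remarks

## 1. Introduction

In binary regression one wants to learn how a probability of success varies with the level of a factor. One way to avoid choosing a parametric form is to average over step functions. Coram and Lalley (2006) proved consistency for Bayes procedures of this kind. Brown and Meeden (2012) proposed an estimator in which the height of each step is an observed proportion, and their Theorem 4.1 states that it is admissible.

Their proof, the only earlier one we know, uses the stepwise Bayes method of Johnson (1971), Hsuan (1979) and Brown (1981). With $k+1$ steps it passes through $k+2$ stages. Each stage has its own priors and its own restricted sample space, and one must work out which samples belong to which stage. They do this for $k=2$, indicate the general case, and then use the admissibility of unique stepwise Bayes rules. We treat every $k$ at once with a single family of proper priors, and we quote no admissibility theorem.

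Averaging a risk difference against a sequence of priors is the idea of Blyth (1951). Hsuan (1979) related stepwise Bayes rules to limits of Bayes rules for finite parameter spaces, and Brown (1981) characterized the admissible rules for finite sample spaces and strictly convex loss. More recently Duanmu, Roy and Schrittesser (2021) characterized admissibility by priors with infinitesimal masses. Our Lemma 3.1 is an elementary fact from this circle of ideas, and we claim no priority for it. Brown and Meeden themselves note that one binomial proportion is a limit of Beta posterior means, before turning to the stepwise method. What we add is that suitably scaled Beta priors recover their whole estimator, including its selection and weighting of partitions, and that this convergence is enough for admissibility.

Section 2 defines the estimator. Section 3 proves the lemma and treats a single block, and section 4 completes the proof. Sections 5 and 6 contain examples and remarks on which the proof does not depend.

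## 2. Notation and a description of the estimator

Fix design points $0\le x_1<\cdots<x_n\le 1$ and positive integers $m$ and $k$ with $n\ge m(k+1)$. Let $\Gamma$ be the set of partitions of the design points into $k+1$ blocks of consecutive points, each of size at least $m$.

A parameter is a pair $\theta=(\gamma,u)$ in $\Theta=\Gamma\times[0,1]^{k+1}$. It determines a continuous response function $\theta(x)$ on $[0,1]$. This function equals $u_j$ on the interval spanned by the $j$th block of $\gamma$, is linear across the gaps between blocks, and is constant on $[0,x_1]$ and on $[x_n,1]$. We observe independent Bernoulli variables with success probabilities $\theta(x_1),\ldots,\theta(x_n)$.

Given $\gamma$ and a sample $y\in\{0,1\}^n$, write $n_j$ for the size of the $j$th block and $s_j$ for the number of ones in it. Then
$$
P_\theta(y)=\prod_{j=1}^{k+1}u_j^{s_j}(1-u_j)^{n_j-s_j}.
$$

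Fix $t_1,\ldots,t_r\in[0,1]$, which need not be design points. For given $\gamma$ each value $\theta(t)$ is linear in $u$, so the vector to be estimated is
$$
g(\theta)=(\theta(t_1),\ldots,\theta(t_r))=A_\gamma u
$$
for some matrix $A_\gamma$. The risk of an estimator $\delta$ is $R(\theta,\delta)=\sum_y P_\theta(y)\,\|\delta(y)-g(\theta)\|^2$, where the norm is Euclidean. An estimator is admissible if no other has risk everywhere as small and somewhere smaller. By Jensen's inequality, only nonrandomized competitors need be considered.

Call a block a **run** if its responses are all equal, and **mixed** otherwise. A block of size $N$ containing $s$ ones receives the weight
$$
w_N(s)=\begin{cases}1/2, & s=0\text{ or }s=N,\\[1mm] c_N\,\dfrac{(s-1)!\,(N-s-1)!}{(N-1)!}, & 0<s<N,\end{cases}
$$
where
$$
\frac1{c_N}=\int_0^1\frac{1-v^N-(1-v)^N}{v(1-v)}\,dv\qquad\text{for } N\ge2 .
$$
We also set $c_1=1$, which does not affect the weights. Only the positivity of these constants will be used.

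Let $b(\gamma,y)$ be the number of mixed blocks of $\gamma$, and put
$$
b(y)=\min_{\gamma\in\Gamma}b(\gamma,y),\qquad \Gamma(y)=\{\gamma\in\Gamma: b(\gamma,y)=b(y)\}.
$$
Thus $\Gamma(y)$ consists of the partitions with the greatest number of runs. With
$$
w(\gamma,y)=\prod_{j=1}^{k+1}w_{n_j}(s_j),\qquad \hat u(\gamma,y)=\Big(\frac{s_1}{n_1},\ldots,\frac{s_{k+1}}{n_{k+1}}\Big),
$$
the estimator is
$$
\delta_{sb}(y)=\frac{\sum_{\gamma\in\Gamma(y)}w(\gamma,y)\,A_\gamma\hat u(\gamma,y)}{\sum_{\gamma\in\Gamma(y)}w(\gamma,y)}. \tag{2.1}
$$
This is equation (4.1) of Brown and Meeden (2012), written for all $r$ points together. Section 5 comments on two details of their description.

## 3. Admissibility of limits and the binomial problem

**Lemma 3.1.** *Consider estimating a bounded measurable function $g(\theta)\in\mathbb R^r$ under the sum of squared errors, in a model with a finite sample space. For each $\varepsilon>0$ let $\pi_\varepsilon$ be a prior under which every sample $y$ has marginal probability $q_\varepsilon(y)>0$, and let $\delta_\varepsilon(y)$ be the posterior mean of $g(\theta)$. If $\delta_\varepsilon(y)\to\delta_0(y)$ for every $y$ as $\varepsilon\to0$, then $\delta_0$ is admissible.*

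*Proof.* Let $\delta\ne\delta_0$ be any other estimator. The posterior expected loss of an action $z$ is $\|z-\delta_\varepsilon(y)\|^2$ plus a term that does not involve $z$. Hence
$$
\int\big[R(\theta,\delta)-R(\theta,\delta_0)\big]\,\pi_\varepsilon(d\theta)
=\sum_y q_\varepsilon(y)\Big[\|\delta(y)-\delta_\varepsilon(y)\|^2-\|\delta_0(y)-\delta_\varepsilon(y)\|^2\Big].
$$
If $\delta(y)=\delta_0(y)$, the bracket on the right is zero for every $\varepsilon$. Otherwise it tends to $\|\delta(y)-\delta_0(y)\|^2>0$. There are finitely many $y$, so for small enough $\varepsilon$ every term is nonnegative and at least one is positive. Therefore $R(\theta,\delta)>R(\theta,\delta_0)$ for some $\theta$. □

Since the proof looks only at the sign of each term, it does not matter how fast the marginal probabilities may tend to zero.

Now take $N$ Bernoulli trials with a common success probability, and give this probability the Beta$(a,a)$ prior with
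$$
a=2c_N\varepsilon .
$$
After $s$ successes its posterior mean is
$$
\frac{s+a}{N+2a}\longrightarrow\frac sN\qquad\text{as }\varepsilon\to0. \tag{3.1}
$$
By the lemma, this already proves the classical fact that the sample proportion is admissible.

We also need the marginal probability of a particular sequence with $s$ successes. Writing $(a)_s=a(a+1)\cdots(a+s-1)$ and $(a)_0=1$, it is
$$
q_{N,\varepsilon}(s)=\frac{B(a+s,\,a+N-s)}{B(a,a)}=\frac{(a)_s\,(a)_{N-s}}{(2a)_N}>0.
$$
For $s\ge1$ we have $(a)_s\sim a\,(s-1)!$ as $a\to0$. Since $a/2=c_N\varepsilon$, it follows that
$$
q_{N,\varepsilon}(s)\sim\begin{cases}w_N(s), & s=0\text{ or }s=N,\\ \varepsilon\,w_N(s), & 0<s<N.\end{cases} \tag{3.2}
$$
So the weights of section 2 reappear, with one extra factor of $\varepsilon$ when the block is mixed.

## 4. Admissibility for the response function problem

Define a prior $\pi_\varepsilon$ on $\Theta$ as follows. Choose $\gamma$ uniformly from $\Gamma$. Given $\gamma$, let the $u_j$ be independent, with $u_j\sim\text{Beta}(2c_{n_j}\varepsilon,\,2c_{n_j}\varepsilon)$. The probability of $y$ given $\gamma$ is then
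$$
q_\varepsilon(y\mid\gamma)=\prod_{j=1}^{k+1}q_{n_j,\varepsilon}(s_j)>0,
$$
and by Bayes' formula the posterior mean of $g(\theta)$ is
$$
\delta_\varepsilon(y)=\frac{\sum_{\gamma\in\Gamma}q_\varepsilon(y\mid\gamma)\,A_\gamma E_\varepsilon(u\mid\gamma,y)}{\sum_{\gamma\in\Gamma}q_\varepsilon(y\mid\gamma)}. \tag{4.1}
$$

**Theorem 4.1** (Brown and Meeden, 2012). *Let $m$ and $k$ be positive integers with $n\ge m(k+1)$, and let $t_1,\ldots,t_r\in[0,1]$. On the parameter space $\Theta$, the estimator $\delta_{sb}$ of $(\theta(t_1),\ldots,\theta(t_r))$ is admissible under the sum of squared errors.*

*Proof.* Fix $y$ and let $\varepsilon\to0$. Given $\gamma$ the blocks are independent, so (3.1) gives $E_\varepsilon(u\mid\gamma,y)\to\hat u(\gamma,y)$. By (3.2) we have $q_\varepsilon(y\mid\gamma)\sim\varepsilon^{b(\gamma,y)}w(\gamma,y)$, and hence
$$
\varepsilon^{-b(y)}q_\varepsilon(y\mid\gamma)\longrightarrow\begin{cases}w(\gamma,y)>0, & \gamma\in\Gamma(y),\\ 0, & \gamma\notin\Gamma(y).\end{cases}
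$$
Multiplying the numerator and denominator of (4.1) by $\varepsilon^{-b(y)}$, we get $\delta_\varepsilon(y)\to\delta_{sb}(y)$. The sample space $\{0,1\}^n$ is finite, $g$ is bounded, and every sample has positive marginal probability. Lemma 3.1 now gives the result. □

## 5. Some examples

**A small design.** Let $n=5$, $k=1$ and $m=2$. The two partitions cut after $x_2$ and after $x_3$, and $c_2=1/2$, $c_3=1/3$.

For $y=(1,1,0,1,0)$ the two values of $q_\varepsilon(y\mid\gamma)$ are asymptotic to $\varepsilon/12$ and $\varepsilon^2/12$. Only the first partition survives, and the estimate at the design points is $(1,1,\frac13,\frac13,\frac13)$.

For $y=(1,1,0,1,1)$ both values are asymptotic to $\varepsilon/12$. The two partitions get equal weight, and the estimate is $(\frac56,\frac56,\frac23,\frac56,\frac56)$.

**Counting runs.** Brown and Meeden illustrate their definition with $n=20$, $k=2$, $m=4$ and a sample of three ones, four zeros and thirteen ones, in that order. They report one run as the maximum, but blocks of sizes $7,6,7$ give two. We take the reported count to be a slip. Their definition asks for the largest number of simultaneous runs, and their proof splits long constant stretches into several runs. Our $\Gamma(y)$ follows their definition and proof.

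**Other arrangements of the stages.** The stepwise argument of Brown and Meeden subdivides each stage according to which blocks are runs. If these subdivisions are treated as separate stages, the resulting rule can differ from their displayed estimator (2.1). For $y=(1,1,0,1,1)$ above it would use only one of the two partitions. Lemma 3.1 covers every such variant too, because it implies the known admissibility of unique stepwise Bayes rules.

Indeed, such a rule is given by sets $\{0,1\}^n=S_1\supset\cdots\supset S_{L+1}=\varnothing$ and priors $\lambda_i$ on $\{\theta:P_\theta(S_i)>0\}$, for $1\le i\le L$. Stage $i$ uses the prior $\lambda_i$ and the likelihood $P_\theta(y)/P_\theta(S_i)$ on $S_i$. The points with marginal probability zero form $S_{i+1}$, and at the other points the rule is the posterior mean. Consider the finite measure
$$
\nu_\varepsilon(d\theta)=\sum_{l=1}^L\frac{\varepsilon^{2l}\,\lambda_l(d\theta)}{\varepsilon+P_\theta(S_l)} .
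$$
For $y\in S_i\setminus S_{i+1}$ and bounded measurable $h$,
$$
\varepsilon^{-2i}\int h(\theta)P_\theta(y)\,\nu_\varepsilon(d\theta)\longrightarrow\int h(\theta)\frac{P_\theta(y)}{P_\theta(S_i)}\,\lambda_i(d\theta).
$$
This holds because the terms with $l<i$ vanish, those with $l>i$ are $O(\varepsilon)$, and bounded convergence applies to the term $l=i$. For $h=1$ that term and its limit are positive. Taking $h=1$ and $h=g$, we see that the normalized measures $\nu_\varepsilon$ satisfy the hypotheses of the lemma, with the stepwise rule as $\delta_0$.

## 6. Final remarks

The work of sorting samples into stages is done here by the exponent of $\varepsilon$. Each mixed block costs one factor of $\varepsilon$, so in the limit the posterior keeps exactly the partitions with the most runs.

Little of the structure of the problem was used. The same proof applies to (2.1) with any positive constants $c_N$, any matrices $A_\gamma$, and any nonempty family $\Gamma$ of partitions of the design points, even one in which the number of blocks varies. The uniform prior on $\Gamma$ may also be replaced by any strictly positive prior $p(\gamma)$, provided $w(\gamma,y)$ is multiplied by $p(\gamma)$. In particular, admissibility alone does not single out the constants that Brown and Meeden chose.
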